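\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Lp}{\mathscr{L}_+}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{M$^2$-Spectral Estimation: A Short Proof of Rationality\\ under the Sharp Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with covariance extension for $m$-variate random fields on a $d$-dimensional lattice, the so-called M$^2$ problem. Zhu, Ferrante, Karlsson, and Zorzi proved that the spectrum which matches the covariances and is closest to a rational prior in the $\tau$-divergence, $\tau=1-1/\nu$, is unique and rational for every integer $\nu\ge md/2+1$. We give a short, self-contained proof. One inequality, obtained from that of the arithmetic and geometric means, yields the duality, the uniqueness statements, and the moment equations, so that no functional has to be differentiated. It also bounds the total power of the candidate density, after which a Rayleigh quotient rules out poles. The proof needs only $\nu>1$ and $\nu\ge d/2$, and the latter bound is sharp for every $m$.
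\end{abstract}

\section{Introduction}

In this paper we revisit the estimation of a multivariate and multidimensional (M$^2$) spectrum from finitely many covariances. Among the spectra that reproduce the data, one selects the closest to a given prior according to a divergence index. The estimate is most useful when it is a rational spectral density, because it is then described by finitely many parameters and may lead to a finite-dimensional model.

For time series, the convex optimization approach to this problem goes back to \cite{BGL}, and the multivariate $\tau$-divergence family was introduced in \cite{Z15}. In several dimensions the optimal spectrum can have a singular part, even for scalar fields \cite{LM,KLR,RKL}. Zhu, Ferrante, Karlsson, and Zorzi \cite{ZFKZ} showed that a suitable choice of $\tau=1-1/\nu$ prevents this. For an $m$-variate field on $\mathbb Z^d$, a rational prior, and an integer $\nu\ge2$, their main result consists of three assertions:
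\begin{itemize}
\item[(A)] The dual problem has exactly one solution \cite[Theorem 5.1]{ZFKZ}.
\item[(B)] If $\nu\ge md/2+1$, the dual function is infinite on the boundary of the feasible set \cite[Proposition 6.1]{ZFKZ}.
\item[(C)] For such $\nu$ the dual solution is an interior point, and the primal problem has a unique solution, which is a coercive rational density \cite[Section 6]{ZFKZ}.
\end{itemize}
Their proof computes the first variations of the Lagrangian and of the dual function. It uses two convexity lemmas for matrix powers, whose differential computations are referred to earlier work. Assertion (B) is reduced to a scalar integral through a trace inequality for powers of products, the adjugate matrix, a trace--determinant inequality, and the clearing of denominators.

The closest later work known to us is that of Zhu and Zorzi on a scalar problem with additional cepstral data and a regularized dual. They obtained an interior solution for $\nu\ge d/2+1$ in \cite{ZZ1} and for $\nu\ge d/2$ in \cite{ZZ2}. The second proof keeps the Hessian and gradient computations. It adds, in the manner of \cite{BGL}, an analysis of the continuity and the slope of the dual function along rays that leave the boundary.

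Our purpose is to prove (A)--(C) without these computations. We establish a single inequality between the primal and dual objectives, together with its case of equality. Applied at two points, it shows that the dual solution $Q^\circ$ satisfies
\[
\ip{Q-Q^\circ}{\Sigma-\Gamma(\Phi_Q)}\ge0\quad\text{for every interior point }Q,
\]
where $\Sigma-\Gamma(\Phi_Q)$ is the covariance mismatch of the density attached to $Q$. One choice of $Q$ bounds the total power, which excludes the boundary, and the other choices give the moment equations. Since no determinant is taken, the size $m$ drops out, and (C) follows for all $\nu\ge d/2$. To our knowledge this range is new in the matrix case.

Several ingredients are borrowed. From \cite{ZFKZ} we keep the use of compactness and Fatou's lemma for existence, and the quadratic bound near a zero, which already occurs in \cite{LM}. The scalar threshold $d/2$ and the shift of the multiplier by a constant appear in \cite{ZZ2}. The expansion in two eigenbases is the usual proof of Klein's inequality \cite{Carlen}, and the displayed condition is a variational inequality in the form associated with Minty \cite{Minty}. A related reading of the dual function as a divergence is given in \cite{Zdual}. No result of these papers is assumed in our proofs.

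Sections \ref{sec:back} and \ref{sec:prob} fix the notation and state the problem. Section \ref{sec:dual} contains the basic inequality. Assertion (A) is proved in Section \ref{sec:sol}, and (B) and (C) in Section \ref{sec:int}. Section \ref{sec:sing}, which is not needed for (A)--(C), treats $\nu<d/2$ and shows that the threshold is sharp. Section \ref{sec:concl} concludes the paper.

\section{Background}\label{sec:back}

Let $\T=(\mathbb R/2\pi\mathbb Z)^d$, with normalized Lebesgue measure $\mu$. All integrals are over $\T$. Let $\Lambda\subset\mathbb Z^d$ be a finite set with $0\in\Lambda=-\Lambda$. Denote by $\V$ the real vector space of families $Q=(Q_k)_{k\in\Lambda}$ of complex $m\times m$ matrices with $Q_{-k}=Q_k^*$. It has dimension $m^2|\Lambda|$ and carries the inner product $\ip{P}{Q}=\sum_k\tr(P_kQ_k^*)$. We identify $Q\in\V$ with the Hermitian polynomial
\[
Q(\theta)=\sum_{k\in\Lambda}Q_ke^{-ik\cdot\theta}.
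\]
In particular, the constant $I$ belongs to $\V$. Inequalities between matrix functions are meant pointwise, in the semidefinite order.

The spectrum of an $m$-variate stationary field is a nonnegative matricial measure $M$ on $\T$. It can be written as $dM=G\,d\sigma$, where $\sigma=\tr M$ is a finite measure, $G\ge0$, and $\tr G=1$. Hence $\tr\int A\,dM\ge0$ for continuous $A\ge0$, and the inequality is strict if $A>0$ and $M\ne0$. The Lebesgue decomposition of $\sigma$ gives
\[
dM=\Phi\,d\mu+dM_{\mathrm s},
\]
with an integrable density $\Phi\ge0$ and a singular part $M_{\mathrm s}\ge0$. The covariances of the field with lags in $\Lambda$ form the element $\Gamma(M)=(\int e^{ik\cdot\theta}dM)_{k\in\Lambda}$ of $\V$, and
\begin{equation}\label{pairing}
\ip{Q}{\Gamma(M)}=\tr\int Q\,dM\qquad(Q\in\V).
\end{equation}
We abbreviate $\Gamma(\Phi\,d\mu)$ to $\Gamma(\Phi)$. A density is \emph{coercive} if it is bounded below by a positive multiple of $I$.

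\section{Problem formulation}\label{sec:prob}

We are given covariance data $\Sigma\in\V$ and a prior density $\Psi$. The following conditions are in force throughout.

\begin{assumption}[Feasibility]\label{ass:feas}
$\ip{P}{\Sigma}>0$ for every nonzero $P\in\V$ with $P\ge0$.
\end{assumption}

\begin{assumption}\label{ass:prior}
The prior $\Psi$ is of class $C^2$ on $\T$, and $\Psi\ge aI$ for some $a>0$.
\end{assumption}

These conditions cover the setting of \cite{ZFKZ}, where $\Sigma$ comes from a spectrum that is positive definite on a ball and $\Psi$ is rational, bounded, and coercive. Appendix \ref{app} gives the comparison.

Fix a real number $\nu>1$, and put $\tau=1-1/\nu$ and $W=\Psi^{1/2}$. The objective functional is
\begin{equation}\label{D}
\D(M)=\nu\tr\int\Psi^{-1}dM-\frac{\nu}{\tau}\int\tr\big[(W^{-1}\Phi W^{-1})^{\tau}\big]\,d\mu .
\end{equation}
It is finite because $x^\tau\le1+x$ for $x\ge0$. Up to the additive constant $m/\tau$, it is the $\tau$-divergence \cite[(3.3)]{ZFKZ}. Any other square root of $\Psi$ differs from $W$ by a unitary factor and gives the same value there. The primal problem is
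\begin{equation}\label{primal}
\underset{M\ge0}{\text{minimize}}\quad\D(M)\qquad\text{subject to}\quad\Gamma(M)=\Sigma .
\end{equation}

\section{Duality analysis by one inequality}\label{sec:dual}

For $Q\in\V$ set
\[
A_Q=\Psi^{-1}+\frac1\nu Q,\qquad R_Q=WA_QW.
\]
The dual feasible set $\Lp=\{Q\in\V:A_Q\ge0\}$ is closed and convex. Since $\T$ is compact and $I\in\V$, its interior consists of those $Q$ for which $A_Q>0$ everywhere.

For $s>0$ and a singular matrix $R\ge0$ we put $\tr R^{-s}=\infty$. Then $R\mapsto\tr R^{-s}$ is a continuous map from the positive semidefinite matrices to $(0,\infty]$. For $Q\in\Lp$, define the dual function and the candidate density by
\begin{equation}\label{J}
J(Q)=\ip{Q}{\Sigma}+\frac1\tau\int\tr R_Q^{1-\nu}\,d\mu,\qquad \Phi_Q=WR_Q^{-\nu}W .
\end{equation}
Note that $J(0)<\infty$. Whenever $J(Q)<\infty$, we have $R_Q>0$ almost everywhere, so $\Phi_Q$ is defined almost everywhere. If $\nu$ is an integer, the relation $A_Q\Psi=W^{-1}R_QW$ gives
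\begin{equation}\label{rational}
\tr R_Q^{1-\nu}=\tr\big[(\Psi^{-1}A_Q^{-1})^{\nu-1}\big],\qquad \Phi_Q=\Psi(A_Q\Psi)^{-\nu}.
\end{equation}
Thus $J$ and $\Phi_Q$ are the functions (4.20) and (4.17) of \cite{ZFKZ}.\footnote{A point with $A_Q\equiv0$ is removed from $\Lp$ in \cite{ZFKZ}. This makes no difference, since $J=\infty$ at such a point.}

\begin{lemma}\label{lem:young}
For matrices $X\ge0$ and $R>0$,
\[
\Delta(X,R):=\tr\Big\{\nu RX+\frac1\tau R^{1-\nu}-\frac\nu\tau X^\tau\Big\}\ge0,
\]
with equality if and only if $X=R^{-\nu}$.
\end{lemma}

\begin{proof}
For numbers $x\ge0$ and $r>0$, the weighted arithmetic--geometric mean inequality reads
\[
\tau\,rx+(1-\tau)\,r^{1-\nu}\ge(rx)^\tau(r^{1-\nu})^{1-\tau}=x^\tau ,
\]
with equality exactly when $x=r^{-\nu}$. Multiplying by $\nu/\tau$ gives the scalar case.

In general, take orthonormal bases with $Xu_i=x_iu_i$ and $Rv_j=r_jv_j$. The numbers $|u_i^*v_j|^2$ sum to one over either index, so
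\[
\Delta(X,R)=\sum_{i,j}|u_i^*v_j|^2\,\Delta(x_i,r_j)\ge0 .
\]
The sum is zero if and only if $(x_i-r_j^{-\nu})\,u_i^*v_j=u_i^*(X-R^{-\nu})v_j$ vanishes for all $i,j$.
\end{proof}

\begin{proposition}\label{prop:gap}
Let $M\ge0$ have density $\Phi$ and singular part $M_{\mathrm s}$, and let $Q\in\Lp$ satisfy $J(Q)<\infty$. Then
\begin{equation}\label{gap}
\D(M)+J(Q)\ge\ip{Q}{\Sigma-\Gamma(M)},
\end{equation}
with equality if and only if $\Phi=\Phi_Q$ almost everywhere and $\tr\int A_Q\,dM_{\mathrm s}=0$.
\end{proposition}

\begin{proof}
Put $X=W^{-1}\Phi W^{-1}$, so that $\tr(A_Q\Phi)=\tr(R_QX)$. By \eqref{pairing}, \eqref{D}, and \eqref{J}, the left side of \eqref{gap} minus the right side equals
\[
\int\Delta(X,R_Q)\,d\mu+\nu\tr\int A_Q\,dM_{\mathrm s}.
\]
The second term is nonnegative, and Lemma \ref{lem:young} applies to the first.
\end{proof}

\section{The dual problem: uniqueness and existence}\label{sec:sol}

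The next result contains assertion (A). Its two halves are proved separately.

\begin{theorem}\label{thm:dual}
For every $\nu>1$, the function $J$ has exactly one minimizer $Q^\circ$ in $\Lp$.
\end{theorem}

\subsection{Uniqueness}

Let $Q'$ and $Q''$ be minimizers, and let $Q$ be their midpoint. Since the minimum is finite, $R_{Q'}$, $R_{Q''}$, and $R_Q$ are positive definite almost everywhere. Put $X=R_Q^{-\nu}$. Then $\Delta(X,R_Q)=0$, and $\Delta(X,R)$ differs from $\frac1\tau\tr R^{1-\nu}$ by an affine function of $R$. Therefore
\[
J(Q')+J(Q'')=2J(Q)+\int\big[\Delta(X,R_{Q'})+\Delta(X,R_{Q''})\big]\,d\mu .
\]
By minimality the integral vanishes. Lemma \ref{lem:young} gives $R_{Q'}^{-\nu}=X=R_{Q''}^{-\nu}$ almost everywhere, and so $Q'=Q''$.

\subsection{Existence}

By Assumption \ref{ass:feas} and the compactness of the unit sphere of $\V$, there is $c>0$ such that $\ip{P}{\Sigma}\ge c\|P\|$ for all $P\ge0$ in $\V$. Let $b=\nu/a$. Every $Q\in\Lp$ satisfies $Q+bI\ge0$, whence
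\[
J(Q)\ge\ip{Q}{\Sigma}\ge c\,\|Q+bI\|-b\tr\Sigma_0 .
\]
A minimizing sequence is thus bounded, and a subsequence converges in $\Lp$. By Fatou's lemma the limit is a minimizer. \qed

\section{Integrability and the rational solution}\label{sec:int}

We first look at what happens on the boundary of $\Lp$.

\begin{lemma}\label{lem:pole}
If $Q\in\partial\Lp$ and $s\ge d/2$, then $\int\tr R_Q^{-s}\,d\mu=\infty$.
\end{lemma}

\begin{proof}
Choose $\theta_0$ and a unit vector $v$ with $A_Q(\theta_0)v=0$. The scalar function $v^*A_Q(\theta)v$ is $C^2$ and attains its minimum value $0$ at $\theta_0$, so it is $O(|\theta-\theta_0|^2)$. The Rayleigh quotient of $R_Q$ at the vector $W^{-1}v$ gives, near $\theta_0$,
\[
\lambda_{\min}(R_Q(\theta))\le\frac{v^*A_Q(\theta)v}{v^*\Psi(\theta)^{-1}v}\le C|\theta-\theta_0|^2 .
\]
Hence $\tr R_Q^{-s}\ge C^{-s}|\theta-\theta_0|^{-2s}$, which is not integrable near $\theta_0$ when $2s\ge d$.
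\end{proof}

Taking $s=\nu-1$ shows that $J=\infty$ on $\partial\Lp$ whenever $\nu\ge d/2+1$. This contains assertion (B). For (C) we can do better, by taking $s=\nu$.

\begin{theorem}\label{thm:main}
Let $\nu>1$ and $\nu\ge d/2$. Then $Q^\circ\in\interior\Lp$, and $\Phi_{Q^\circ}\,d\mu$ is the unique solution of \eqref{primal} among all nonnegative matricial measures. The density $\Phi_{Q^\circ}$ is bounded and coercive. It is rational if $\Psi$ is rational and $\nu$ is an integer.
\end{theorem}

\begin{proof}
Let $Q\in\interior\Lp$ and $dM=\Phi_Q\,d\mu$. For this measure, \eqref{gap} is an equality at $Q$ and an inequality at $Q^\circ$. Subtracting the two, we obtain
\begin{equation}\label{vi}
\ip{Q-Q^\circ}{\Sigma-\Gamma(\Phi_Q)}\ge J(Q)-J(Q^\circ)\ge0\qquad(Q\in\interior\Lp).
\end{equation}

First take $Q=Q^\circ+tI$ with $t>0$, which is an interior point. Then \eqref{vi} and \eqref{pairing} give
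\[
\tr\Sigma_0\ge\int\tr\Phi_Q\,d\mu=\int\tr(\Psi R_Q^{-\nu})\,d\mu\ge a\int\tr R_Q^{-\nu}\,d\mu .
\]
Letting $t\downarrow0$, Fatou's lemma yields
\begin{equation}\label{power}
\int\tr R_{Q^\circ}^{-\nu}\,d\mu<\infty .
\end{equation}
Since $\nu\ge d/2$, Lemma \ref{lem:pole} shows that $Q^\circ$ is an interior point.

Next take $Q=Q^\circ+tP$, where $P\in\V$ is arbitrary and $t>0$ is small. As $t\downarrow0$, we have $\Phi_Q\to\Phi_{Q^\circ}$ uniformly. Dividing \eqref{vi} by $t$, we get $\ip{P}{\Sigma-\Gamma(\Phi_{Q^\circ})}\ge0$ for every $P$. Thus $\Gamma(\Phi_{Q^\circ})=\Sigma$, and $\Phi_{Q^\circ}\,d\mu$ is feasible.

Finally, let $M$ be any feasible measure. Proposition \ref{prop:gap} gives $\D(M)\ge-J(Q^\circ)$. Because $A_{Q^\circ}>0$, equality holds if and only if $dM=\Phi_{Q^\circ}\,d\mu$. This measure is therefore the unique solution. Its density is continuous and positive definite on $\T$, hence bounded and coercive. Rationality follows from \eqref{rational}.
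\end{proof}

\begin{remark}
Assertions (A)--(C) are now proved. For $d\le4$, the choice $\nu=2$ already gives a rational solution, whatever the number of channels.
\end{remark}

\section{On the singular measure}\label{sec:sing}

For small $\nu$, a primal solution is constructed in \cite[Section 7]{ZFKZ} under the extra condition $\Psi^{-1}\in\V$. The relations \eqref{vi} and \eqref{power} were derived without using $\nu\ge d/2$, and they allow us to drop that condition. The separation argument below is the standard one for infinitely many inequality constraints \cite{John}. For singular parts in scalar problems see \cite{BL,KLR}, and for atomic representations of matrix covariances see \cite{Zhu}.

\begin{proposition}\label{prop:sing}
For every $\nu>1$, problem \eqref{primal} has a solution of the form
\[
\Phi_{Q^\circ}\,d\mu+\sum_{j=1}^N v_jv_j^*\,\delta_{\theta_j},\qquad A_{Q^\circ}(\theta_j)v_j=0,\quad 0\le N\le m^2|\Lambda| .
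\]
Every solution has density $\Phi_{Q^\circ}$.
\end{proposition}

\begin{proof}
By \eqref{power}, $\Phi_{Q^\circ}$ is integrable. Put $Y=\Sigma-\Gamma(\Phi_{Q^\circ})$. Let $Z$ be the compact set of pairs $(\theta,v)$ with $|v|=1$ and $A_{Q^\circ}(\theta)v=0$. Let $K$ be the convex cone generated by the vectors $\Gamma(vv^*\delta_\theta)$ with $(\theta,v)\in Z$, where $K=\{0\}$ if $Z$ is empty. The generators form a compact subset of the hyperplane $\ip{I}{\cdot}=1$, so $K$ is closed.

Suppose that $Y\notin K$. By separation there is $P\in\V$ with $\ip{P}{Y}<0$ and $v^*P(\theta)v\ge0$ on $Z$. After adding a small positive multiple of $I$ to $P$, we may assume that $v^*P(\theta)v>0$ on an open neighborhood of $Z$ in $\T\times\{|v|=1\}$. Outside this neighborhood, $v^*A_{Q^\circ}(\theta)v$ has a positive lower bound. Hence $A_{Q^\circ+t_0P}>0$ for some $t_0>0$.

Let $Q=Q^\circ+tP$ with $0<t\le t_0/2$. Since $R_Q$ is affine in $t$, we have $R_Q>\frac12R_{Q^\circ}$. So $Q$ is an interior point, and comparison of eigenvalues gives $\tr R_Q^{-\nu}\le2^\nu\tr R_{Q^\circ}^{-\nu}$. Divide \eqref{vi} by $t$ and let $t\downarrow0$. By \eqref{power} and dominated convergence, $\ip{P}{Y}\ge0$, which is a contradiction.

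Thus $Y\in K$. By Carath\'eodory's theorem, $Y$ is a nonnegative combination of at most $\dim\V$ generators. This gives a feasible measure of the stated form. It attains equality in \eqref{gap} at $Q^\circ$, so it is optimal. Every other solution also attains equality, and hence has density $\Phi_{Q^\circ}$.
\end{proof}

\begin{example}[Sharpness]
Let $1<\nu<d/2$, and let $m$ be arbitrary. Take $\Psi=I$, and let $\Lambda$ contain the coordinate unit vectors. Set $p(\theta)=\sum_{j=1}^d(1-\cos\theta_j)$ and $Q=\nu(p-1)I$, so that $A_Q=R_Q=pI$. The function $p$ vanishes only at $0$, and near that point it is comparable to $|\theta|^2$. Hence $p^{-\nu}$ and $p^{1-\nu}$ are integrable. Define
\[
dM=p^{-\nu}I\,d\mu+I\,\delta_0,\qquad\Sigma=\Gamma(M).
\]
Assumption \ref{ass:feas} holds because the density is coercive. The pair $(M,Q)$ attains equality in \eqref{gap}. Therefore $M$ is optimal, and every optimal measure has density $p^{-\nu}I$. By the zeroth moment equation, its singular part has total mass $I$. So no spectral density solves \eqref{primal}, and the bound $d/2$ in Theorem \ref{thm:main} cannot be lowered.
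\end{example}

\section{Conclusions}\label{sec:concl}

We have derived the main result of \cite{ZFKZ} from the arithmetic--geometric mean inequality, Fatou's lemma, and a quadratic bound on one Rayleigh quotient. The same argument identifies the exact range of the parameter: for $\nu>1$, the estimator is a spectral density for all admissible index sets, data, and priors if and only if $\nu\ge d/2$. Below this threshold, finitely many spectral lines complete the solution. The realization of the rational density by a shaping filter is a separate question, which we have not addressed.

\appendix
\section{Ancillary remarks on the assumptions}\label{app}

We check here that Assumptions \ref{ass:feas} and \ref{ass:prior} lose no generality with respect to \cite{ZFKZ}.

\begin{remark}[The data]
In \cite[Assumption 3.1]{ZFKZ} one has $\Sigma=\Gamma(M_0)$, where $dM_0=G\,d\lambda$ is nonnegative and $G>0$ on an open ball $B$ with $\lambda(B)>0$. The proof of \cite[Lemma 5.6]{ZFKZ} takes this to imply that a polynomial vanishing $\lambda$-almost everywhere on $B$ is zero, as is the case when $B$ lies in the support of $\lambda$. With that understanding, Assumption \ref{ass:feas} follows at once: if $P\ge0$ and $\ip{P}{\Sigma}=\int\tr(PG)\,d\lambda=0$, then $P=0$ $\lambda$-almost everywhere on $B$.

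Conversely, Assumption \ref{ass:feas} is necessary for (A). Suppose that $P\ge0$ is nonzero and $\ip{P}{\Sigma}\le0$. Comparison of eigenvalues gives $J(Q+P)\le J(Q)$ for all $Q\in\Lp$, so $J$ cannot have a unique minimizer. Theorem \ref{thm:dual} thus covers all data for which (A) is true. This also shows that $\lambda(B)>0$ alone would not suffice: take $M_0=I\delta_0$ and $P=(1-\cos k\cdot\theta)I$ with $0\ne k\in\Lambda$.
\end{remark}

\begin{remark}[The prior]
In \cite[Assumption 3.3]{ZFKZ} the prior is rational, and it is bounded and coercive at every point of the torus. Its denominators are taken to have no zeros there; see the proof of \cite[Proposition 6.1]{ZFKZ}. Such a prior is smooth and satisfies Assumption \ref{ass:prior}.

If points of indeterminacy were admitted, Theorem \ref{thm:dual} would still hold, since its proof uses only that $\Psi$ is measurable, bounded, and coercive. Assertion (B), however, would be false. Take $m=1$ and $d=\nu=2$, write $x=1-\cos\theta_1$ and $y=1-\cos\theta_2$, and let
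\[
\Psi^{-1}=1+x+\frac{y}{y+x^2},\qquad Q=-2 .
\]
Then $1\le\Psi^{-1}\le4$ away from the origin, and $\inf A_Q=0$, so $Q$ is a boundary point. Where $y\ge x^2$ we have $A_Q\ge1/2$. On the rest of $(-\pi,\pi]^2$ we have $|\theta_2|\le C\theta_1^2$ and $A_Q^{-1}\le C\theta_1^{-2}$. Hence $J(Q)<\infty$.
\end{remark}

\end{document}
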